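\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Critical noise levels for $\alpha$-stable sheets]{Critical noise levels and ill-posed posteriors for $\alpha$-stable sheet priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Posteriors built from symmetric $\alpha$-stable sheets, $0<\alpha<2$, are known to be continuous in the data and to converge under grid refinement when the data are finitely many linear measurements with Gaussian noise. We ask how far this extends to Gaussian white noise. Suppose that the true noise variance is $t^2$ times the assumed one. For denoising on $[0,1]$ we find the exact threshold: the grid posteriors converge weakly, in probability, if $t^2<\alpha+\frac52$, and their mass escapes to infinity if $t^2>\alpha+\frac52$. On $[0,1]^d$ it escapes if $t^2>2+\frac{2\alpha+1}{2d}$. It also escapes, for large $t$, under every linear forward operator that is finitely smoothing in the sense of a two-sided Fourier estimate, such as the Radon transform. For these operators the problem is ill-posed even at the correct noise level: on no separable Banach space carrying the noise does the posterior have a version with a single point of weak continuity. For operators with a $C^\infty$ kernel, convergence holds for all $t$ and the problem is well-posed on a suitable Banach space.
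\end{abstract}

\maketitle
\tableofcontents
\noindent\textbf{AMS subject classifications:} 60G52, 62F15, 62M40, 35R30.

\section{Introduction}

Two things are usually asked of a prior in Bayesian inversion. The posterior should depend continuously on the data \cite{Stuart}, and it should settle down when the computational grid is refined \cite{LSS}. The total variation prior cannot meet the second demand without losing its edge-preserving character \cite{LS}. This led to Cauchy and other stable difference priors \cite{MRHL,SSCR}, which produce jumps through heavy tails and are used in deconvolution and tomography.

Heavy tails also make a tall, narrow spike only polynomially unlikely. White noise offers polynomially many places where such a spike can be fitted. This paper is about the competition between these two powers.

\subsection{Related work}

Chada, Lasanen and Roininen \cite{CLR} study $\alpha$-stable sheets as priors on $L^p([0,1]^d)$. For data in a separable Banach space they give conditions for well-posedness in the weak topology and in total variation (their Theorems 2.7 and 2.10). For bounded continuous likelihoods they prove weak convergence of the grid posteriors (their Theorem 4.2). They verify these hypotheses for finitely many linear measurements with Gaussian noise. Latz \cite{Latz} shows that finite-dimensional nondegenerate Gaussian noise gives well-posedness for every prior. His extension to infinite-dimensional data needs further conditions on the forward map and the noise.

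With white noise the likelihood is unbounded. The usual remedy is exponential integrability of the prior \cite{HN,LSS,Stuart}, which stable laws lack. Sullivan \cite{Sullivan} and Hosseini \cite{Hosseini} allow heavy tails, but restrict the growth of the likelihood. Lasanen \cite{Lasanen} proves posterior convergence for general dominated noise under uniform integrability assumptions, and gives an example with non-Gaussian noise in which posterior probabilities are discontinuous. These results do not decide what happens to stable sheets in white noise.

The closest analogue of our threshold that we know is the minimal penalty phenomenon of Birg\'e and Massart \cite{BM07}, in which a penalized estimator overfits once a constant in the penalty is too small. We use their method of summable weights on a family of subspaces \cite{BM01}. Weighing a spike against the number of its possible locations is familiar from multiscale testing \cite{DS}, and the truncated first moment in our main proof is familiar from the random energy model \cite{Derrida}. The Orlicz space in Section 2.3 comes from the theory of exponential families \cite{PS}.

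\subsection{Our contribution}

Let the prior be a symmetric $\alpha$-stable sheet on $[0,1]^d$, with $0<\alpha<2$ and any scale. The likelihood is that of $Y=LU+\eta$, where $L$ is bounded and linear and $\eta$ is Gaussian white noise. We evaluate the posterior at $y=Lu^\dagger+t\eta$, so $t>1$ means that the noise has been underestimated.

\begin{itemize}
\item[(i)] For denoising with $d=1$, the grid posteriors of \cite{CLR} converge weakly, in probability, when $t^2<\alpha+\frac52$. When $t^2>\alpha+\frac52$ their mass leaves every bounded set (Theorem \ref{thm:sharp}). For the Cauchy prior the critical variance ratio is therefore $7/2$. For general $d$, escape occurs when $t^2>2+\frac{2\alpha+1}{2d}$ (Theorem \ref{thm:dipole}). We do not prove that this bound is sharp for $d\ge2$.

\item[(ii)] Let $d$ be arbitrary and let $L$ be finitely smoothing in the sense of Definition \ref{def:smoothing}. Examples are the identity and the full or limited-angle Radon transform. Then escape occurs for large $t$. Moreover, in the correctly specified model $t=1$, every version of the posterior is weakly discontinuous at every point of every separable Banach space that carries the noise (Theorem \ref{thm:finite}). So no choice of data space or weakening of hypotheses extends the well-posedness theorems of \cite{CLR} to these problems.

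\item[(iii)] If $L$ has a $C^\infty$ kernel, the grid posteriors converge for every $t$, and the posterior is locally Lipschitz in Hellinger distance on a suitable Banach space (Theorem \ref{thm:smooth}). For convolutions whose symbol has radially nonincreasing modulus, (ii) and (iii) cover all cases (Corollary \ref{cor:conv}).
\end{itemize}

\subsubsection{Outline}
Section 2 relates convergence and well-posedness to the normalizing constant. Section 3 contains two estimates for stable sheets. The main theorems are proved in Section 4, and Section 5 lists what remains open.

\section{Background material}

\subsection{Notation and preliminaries}

Put $T=[0,1]^d$ and $F=L^2(T)$. Let $H$ be a real Hilbert space with orthonormal basis $(e_j)_{j\ge1}$, and let $L:F\to H$ be bounded and linear. Both norms are written $\|\cdot\|$. Constants $c,C>0$ may change from line to line, but never depend on the grid size $N$.

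Let $\zeta_j$ be independent standard normal variables and $\eta_k=\sum_{j\le k}\zeta_je_j$. White noise $\eta$ acts on $h\in H$ by $\ip h\eta=\lim_k\ip h{\eta_k}$, with the value $0$ if the limit does not exist. This pairing is jointly measurable and odd in $h$. For fixed $h$ the limit exists almost surely and has law $N(0,\|h\|^2)$. If $P$ is an orthogonal projection of finite rank $n$, then $P\eta=\lim_k P\eta_k$ satisfies
\begin{equation}\label{eq:chi}
\E \exp\big(\tfrac\theta2\|P\eta_k\|^2\big)\le \E \exp\big(\tfrac\theta2\|P\eta\|^2\big)=(1-\theta)^{-n/2},\qquad 0<\theta<1 .
\end{equation}

The prior $\mu$ is the law of an $F$-valued random variable $U$. Its approximations $\mu_N$ are the laws of random variables $U^N$, each with values in a finite-dimensional subspace of $F$, such that $U^N\to U$ in probability. The noise is independent of these variables. We write $\E_U$ and $\E_\eta$ for the partial expectations.

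\subsection{Bayesian inverse problems with white noise}

For $y=h+t\eta$, with $h\in H$ and $t\in\R$, set
\begin{equation}\label{eq:post}
\begin{gathered}
\mu^y(du)=\frac{e^{-\Phi(u,y)}}{Z(y)}\mu(du),\qquad Z(y)=\int e^{-\Phi(u,y)}\mu(du),\\
\Phi(u,y)=\tfrac12\|Lu\|^2-\ip{Lu}y .
\end{gathered}
\end{equation}
This is Bayes' formula for $Y=LU+\eta$, and it makes sense when $Z(y)<\infty$. Define $\mu_N^y$ and $Z_N$ from $\mu_N$ in the same way. Since $LU^N$ lies in a finite-dimensional space, $Z_N(y)$ is almost surely finite.

We have $Z(h)\le e^{\|h\|^2/2}$ for $h\in H$. H\"older's inequality therefore gives
\begin{equation}\label{eq:holder}
Z(h+t\eta)\le C\,Z(h'+s\eta)^{t/s},\qquad 0<t<s,\quad h,h'\in H,
\end{equation}
where $C$ depends only on $h,h',s,t$. The same holds for $Z_N$.

\begin{defn}
The \emph{critical noise level} is
\[
t_c=\inf\{t>0: Z(t\eta)=\infty\text{ almost surely}\},\qquad \inf\emptyset=\infty .
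\]
The posteriors \emph{converge at level $t$} if, for every $h\in H$ and $y=h+t\eta$, we have $Z(y)<\infty$ almost surely and the bounded Lipschitz distance between $\mu_N^y$ and $\mu^y$ tends to zero in probability. They \emph{escape at level $t$} if, for all such $y$, we have $Z(y)=\infty$ almost surely and $\mu_N^y(\|Lu\|\le R)\to0$ in probability for every $R$.
\end{defn}

Since $\E Z(\eta)=1$, \eqref{eq:holder} shows that $t_c\ge1$.

\begin{lem}\label{lem:transfer}
\emph{(i)} If the sequence $Z_N(s\eta)$ is bounded in probability, the posteriors converge at every level $0<t<s$. \emph{(ii)} They escape at every level $t>t_c$.
\end{lem}

\begin{proof}
Put $\mathcal L_N=e^{-\Phi(U^N,y)}$ and $\mathcal L=e^{-\Phi(U,y)}$. Given $U^N$ and $U$, the variable $\ip{L(U^N-U)}\eta$ is centred normal with variance $\|L(U^N-U)\|^2$. Hence $\mathcal L_N\to\mathcal L$ in probability, and every subsequence has a further subsequence that converges almost surely.

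For (i), choose $q>1$ with $qt<s$. By \eqref{eq:holder}, the sequence $\E_U\mathcal L_N^q\le Z_N(qy)$ is bounded in probability. Fatou's lemma along a subsequence gives $\E_U\mathcal L^q<\infty$ almost surely. If $f$ is $1$-Lipschitz, $|f|\le1$ and $A>0$, then
\begin{multline*}
\big|\E_U[f(U^N)\mathcal L_N-f(U)\mathcal L]\big|\le \E_U|\mathcal L_N\wedge A-\mathcal L\wedge A|\\
+A\,\E_U[\|U^N-U\|\wedge2]+A^{1-q}\,\E_U[\mathcal L_N^q+\mathcal L^q].
\end{multline*}
Let $N\to\infty$ and then $A\to\infty$. The left side tends to zero in probability, uniformly in $f$. Taking $f=1$ gives $Z_N(y)\to Z(y)>0$, and (i) follows.

For (ii), \eqref{eq:holder} gives $Z(y)=\infty$ almost surely. By Fatou's lemma along subsequences, $Z_N(y)\to\infty$ in probability. On the other hand,
\[
\E_\eta\big[Z_N(y)\,\mu_N^y(\|Lu\|\le R)\big]\le e^{R\|h\|+t^2R^2/2}.\qedhere
\]
\end{proof}

\subsection{Well-posedness}

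White noise does not lie in $H$, so continuity in the data must refer to a larger space.

\begin{defn}
A \emph{data space} is a separable Banach space $G$ in which $H$ is continuously and densely embedded and in which $\eta_k$ converges almost surely. The limit is again written $\eta$. A \emph{version of the posterior} is a regular conditional distribution $(\pi^y)_{y\in G}$ of $U$ given $Y=LU+\eta$.
\end{defn}

Thus $(H,G)$ is any abstract Wiener space. By the Cameron--Martin theorem \cite{Bogachev}, the laws of $Y$ and $\eta$ are equivalent, and a probability kernel $\pi$ is a version exactly when $\pi^\eta=\mu^\eta$ almost surely. The next lemma lets us pass from misspecified noise levels to the correctly specified model.

\begin{lem}\label{lem:wp}
\emph{(i)} Let $t_c<\infty$. For every data space $G$, nonempty open set $O\subset G$ and $R,\varepsilon>0$,
\begin{equation}\label{eq:bad}
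\Pp\big(\eta\in O,\ \mu^\eta(\|Lu\|\le R)<\varepsilon\big)>0 .
\end{equation}
In particular, no version of the posterior is weakly continuous at any point of $G$.

\emph{(ii)} If $Z(t\eta)<\infty$ almost surely for all $t>0$, there are a data space and a version that is Lipschitz in Hellinger distance on a neighbourhood of each point.
\end{lem}

\begin{proof}
(i) Let $Z^R$ be the integral defining $Z$, restricted to $\|Lu\|\le R$. If \eqref{eq:bad} fails, then $Z(\eta)\le Z^R(\eta)/\varepsilon$ almost surely on $\{\eta\in O\}$. By the Cameron--Martin theorem, the same holds with $h\pm\eta$ in place of $\eta$, for each $h\in H$.

Choose a ball in $O$ with centre $h_0\in H$ and radius $3\delta$, and let $h\in H$ satisfy $\|h-h_0\|_G<2\delta$. Integrate $2Z(h)\le Z(h+\eta)+Z(h-\eta)$ over $\{\|\eta\|_G<\delta\}$. Centred balls have positive Gaussian measure, so
\[
Z(h)\le C\int_{\|Lu\|\le R}e^{\ip{Lu}h}\mu(du),\qquad C^{-1}=\varepsilon\,\Pp(\|\eta\|_G<\delta).
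\]
Fix $s>t_c$. On $A=\{s\|\eta\|_G<\delta\}$ this applies to $h=h_0+s\eta_k$ for all large $k$. Two applications of Fatou's lemma give
\[
\E_\eta[1_AZ(h_0+s\eta)]\le Ce^{R\|h_0\|+s^2R^2/2}.
\]
As $\Pp(A)>0$, this contradicts Lemma \ref{lem:transfer}(ii). So \eqref{eq:bad} holds.

If $\pi$ were weakly continuous at $y_0$, choose $R$ with $\pi^{y_0}(\|Lu\|<R)>\frac12$. By the portmanteau theorem this inequality would hold near $y_0$, contradicting \eqref{eq:bad}.

(ii) Let $\mu^0$ be \eqref{eq:post} at $y=0$. Let $\mathcal M$ consist of the functions $\phi$ on $F$, modulo null sets, with $\int e^{s|\phi|}d\mu^0<\infty$ for all $s$. With the norm $\inf\{s>0:\int e^{|\phi|/s}d\mu^0\le2\}$ it is a separable Banach space, and each continuous linear form on it is an absolutely convergent integral $\phi\mapsto\int\phi\psi\,d\mu^0$ \cite{RR}.

The function $u\mapsto\|Lu\|$ belongs to $\mathcal M$, so $h\mapsto\phi_h=\ip{L\,\cdot}h$ is bounded from $H$ to $\mathcal M$. The hypothesis, applied to $\pm\eta$, says that $\phi_\eta=\ip{L\,\cdot}\eta$ is almost surely in $\mathcal M$. It is a Borel random element, since its distance to each fixed function is measurable. For $\psi$ as above,
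\[
\E_\eta\Big|\int(\phi_\eta-\phi_{\eta_k})\psi\,d\mu^0\Big|\le\int\Big(\sum_{j>k}\ip{Lu}{e_j}^2\Big)^{1/2}|\psi(u)|\,\mu^0(du)\to0 .
\]
By the It\^o--Nisio theorem \cite{IN}, a series of independent symmetric terms in a separable Banach space converges almost surely to a random element if it does so in probability under every continuous linear form. Hence $\phi_{\eta_k}\to\phi_\eta$ almost surely in $\mathcal M$.

Embed $H$ in $\mathcal M\times\ell^2$ by $h\mapsto(\phi_h,(2^{-j}\ip h{e_j})_j)$. The closure $G$ is then a data space. For $y\in G$ with first component $\phi_y$, put $\pi^y\propto e^{\phi_y}\mu^0$. This is a version. With norms taken under $\mu^0$,
\[
\|e^{\phi/2}-e^{\phi'/2}\|_{L^2}\le\|\phi-\phi'\|_{L^4}\,\|e^{\phi/2}+e^{\phi'/2}\|_{L^4}.
\]
The first factor on the right is at most $C\|\phi-\phi'\|_{\mathcal M}$. By Cauchy--Schwarz, the second is bounded on every ball of radius $1/4$ in $\mathcal M$. Normalization in $L^2$ is locally Lipschitz away from zero, so the claim follows.
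\end{proof}

\begin{remark}\label{rem:gauss}
For a centred Gaussian prior, let $\lambda_j$ be the covariance eigenvalues of $LU$, which are summable. Then $2\log Z(t\eta)$ has the law of $\sum_j\big(t^2\zeta_j^2\lambda_j/(1+\lambda_j)-\log(1+\lambda_j)\big)$, which is finite. So the Brownian sheet falls under (ii) for every $L$.
\end{remark}

\section{$\alpha$-stable sheets}

From now on $0<\alpha<2$ and $U(x)=M([0,x])$, where $M$ is a symmetric $\alpha$-stable random measure on $T$ whose control measure is a positive multiple of Lebesgue measure. The multiple is arbitrary, so taking the assumed noise level to be one loses no generality.

Let $f_v$ be the indicator of $[v,1]=\prod_i[v_i,1]$. Then
\begin{equation}\label{eq:corner}
\|f_v-f_{v'}\|^2\le d\,|v-v'|_\infty .
\end{equation}
The LePage series gives $U=\sum_k r_kf_{V_k}$, almost surely in $F$; see \cite{ST} and \cite[Section 3.1]{CLR}. Here $(r_k,V_k)$ are the points of a Poisson process with intensity $c|r|^{-1-\alpha}dr\,dv$, ordered by decreasing $|r_k|$. Write $U=U'+U''$, where $U''$ is the finite sum of the terms with $|r_k|>1$. The two parts are independent and symmetric.

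\subsection{Grid increments}

As in \cite{CLR}, we take $U^N(x)=U(\lceil Nx\rceil/N)$. The corresponding approximation of $U''$ converges in $F$ by \eqref{eq:corner}, and that of $U'$ has mean square error at most $C/N$. So $U^N\to U$ in probability. As an element of $F$,
\[
U^N=\sum_{n\in\{1,\dots,N\}^d}\Delta_nf_{v_n},\qquad v_n=\frac{n-(1,\dots,1)}N,\qquad \Delta_n=M\big(v_n+(0,1/N]^d\big).
\]
The $\Delta_n$ are independent and symmetric. A symmetric stable density is $O(|r|^{-1-\alpha})$ \cite{Zolotarev}, so by scaling their common density satisfies
\begin{equation}\label{eq:density}
p_N(r)\le CN^{-d}|r|^{-1-\alpha},\qquad r\ne0 .
\end{equation}
Call $\Delta_n$ \emph{large} if $|\Delta_n|>1$ and \emph{small} otherwise. Let $\mathcal B$ be the $\sigma$-algebra generated by the positions and values of the large increments.

\begin{lem}\label{lem:incr}
Let $A\ge1$ and $0\le\beta<\alpha$. There is a constant $C$ such that, for all $N$ and all $\mathcal B$-measurable $c_n$ with $|c_n|\le A$,
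\[
\E\prod_{\rm large}A|\Delta_n|^\beta\le C,\qquad \E\Big[\exp\Big(\sum_{\rm small}c_n\Delta_n\Big)\,\Big|\,\mathcal B\Big]\le C .
\]
\end{lem}

\begin{proof}
By \eqref{eq:density}, the first expectation is at most $(1+CN^{-d})^{N^d}$. Given $\mathcal B$, the small increments are independent, symmetric and bounded by one. Their conditional variances are at most $CN^{-d}$, by \eqref{eq:density} and because $\Pp(|\Delta_n|\le1)$ is bounded below. Since $\cosh(c_nr)\le1+r^2\cosh A$ for $|r|\le1$, the same bound follows.
\end{proof}

\subsection{Fitting the noise with large jumps}

\begin{lem}\label{lem:blow}
Let $A,B,E,C>0$. Suppose that, for an unbounded set of integers $n$, there are sets $\mathcal X_n\subset H$ with at most $n^C$ elements such that
\begin{itemize}
\item[(a)] $\|h\|^2\le A\log n$ for $h\in\mathcal X_n$;
\item[(b)] $\Pp(\|LU''-h\|\le C)\ge n^{-B-o(1)}$, uniformly in $h\in\mathcal X_n$;
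\item[(c)] $\Pp(\max_{h\in\mathcal X_n}\ip h\eta\ge E'\log n)\to1$ for every $E'<E$.
\end{itemize}
If $tE>A/2+B$, then $Z(t\eta)=\infty$ almost surely.
\end{lem}

\begin{proof}
Averaging over the sign of $U'$ and using $\cosh\ge1$ gives
\[
Z(t\eta)\ge \E_U e^{-\|LU'\|^2/2}\cdot\E_U\exp\big(t\ip{LU''}\eta-\tfrac12\|LU''\|^2\big).
\]
Let $\bar h$ be the conditional mean of $LU''$ given the event in (b), so that $\|\bar h-h\|\le C$. The conditional $\E_U$-mean of $\ip{LU''}\eta$ is almost surely $\ip{\bar h}\eta$: this holds for $\eta_k$ and passes to the $L^2$ limit. Jensen's inequality on that event yields
\[
Z(t\eta)\ge n^{-B-A/2-o(1)}\max_{h\in\mathcal X_n}e^{t\ip{\bar h}\eta}.
\]
Finally, $\E\max_h|\ip{\bar h-h}\eta|=O(\sqrt{\log n})$. By (c), $Z(t\eta)$ exceeds a fixed positive power of $n$ with probability tending to one.
\end{proof}

\section{Posterior analysis}

\subsection{The threshold for denoising}

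In this subsection $H=F$ and $L$ is the identity. The grid posterior then depends only on the $N^d$ cell averages of $y$. So the results also describe a sequence of ordinary finite-dimensional regression problems, in which the data are refined along with the grid.

Divergence comes from pairs of nearby jumps that almost cancel.

\begin{thm}\label{thm:dipole}
For denoising in any dimension $d$, the posteriors escape at every level $t>0$ with
\[
t^2>2+\frac{2\alpha+1}{2d}.
\]
\end{thm}

\begin{proof}
For large $n$ let $k=\lfloor n/\log n\rfloor$, $\rho=k/n$ and $R=t\sqrt{2n\log n}$. For $v\in\{0,\frac1n,\dots,\frac{k-1}n\}^d$ put
\[
v^+=v+(\tfrac1n,\dots,\tfrac1n),\qquad u_v=R(f_v-f_{v^+}).
\]
We apply Lemma \ref{lem:blow} to $\mathcal X_n=\{u_v\}$. By \eqref{eq:corner}, (a) holds with $A=2dt^2$.

Consider the event that $U''$ has exactly two terms $rf_V$ and $r'f_{V'}$, with
\[
V-v,\ V'-v^+\in[0,R^{-2}]^d,\qquad R\le r\le R+\sqrt n,\qquad |r+r'|\le1 .
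\]
On this event
\[
U''-u_v=r(f_V-f_v)+r'(f_{V'}-f_{v^+})+(r-R)(f_v-f_{v^+})+(r+r')f_{v^+}
\]
has bounded norm, by \eqref{eq:corner}. The event has probability at least $cR^{-4d}R^{-2-2\alpha}\sqrt n$. So (b) holds with $B=2d+\alpha+\frac12$.

For (c), consider the $dk$ slabs
\[
S_i(v_i)=\{x\in T: v_i\le x_i<v_i+\tfrac1n,\ x_j\ge\rho\text{ for }j\ne i\}.
\]
They are disjoint, and each has volume $(1+o(1))/n$. We have $u_v=R\sum_i1_{S_i(v_i)}+\tilde u_v$, where $\tilde u_v$ vanishes unless two coordinates are below $\rho$. In particular, $\tilde u_v$ vanishes on all the slabs.

Choose each $v_i$ to maximize $\ip{1_{S_i(v_i)}}\eta$. Each maximum is $(1+o(1))\sqrt{2\log n/n}$ in probability. Given the noise on the slabs, $\ip{\tilde u_v}\eta$ is centred normal with variance $O(\log n)$. So (c) holds with $E=2dt$.

The condition $tE>A/2+B$ now reads $dt^2>2d+\alpha+\frac12$. Thus $t_c^2\le2+\frac{2\alpha+1}{2d}$, and Lemma \ref{lem:transfer}(ii) applies.
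\end{proof}

For $d=1$ we show that no other configuration of jumps does better. We will describe the position of each large jump relative to a point already described, or relative to the right endpoint. The next lemma bounds the total cost of this description. In it, $\ell_n$ is the distance back to the described point and $b_n$ is the distance to the endpoint.

\begin{lem}\label{lem:lyap}
Let $d=1$. Let $\kappa,\varepsilon,C_0>0$ and $0<\beta<\min(\alpha,1)$, with
\begin{equation}\label{eq:kappa}
2\kappa+3\beta<2\alpha+3 .
\end{equation}
Put $b_n=1-n/N$, $\ell_0=0$ and $\ell_n=\ell_n'+1/N$, where $\ell_n'$ is a measurable function of $\Delta_1,\dots,\Delta_n$. If $\Delta_n$ is small, assume $\ell_n'=\ell_{n-1}$ and put $w_n=1$. If it is large, assume $0\le\ell_n'\le\ell_{n-1}\wedge\Delta_n^{-2}$ and put
\[
w_n=C_0|\Delta_n|^\beta\big(1+\Delta_n^2(\ell_{n-1}\wedge b_{n-1})\big)^\kappa .
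\]
Then $\E\big[e^{-\varepsilon\|U^N\|^2}\prod_{n=1}^Nw_n\big]$ is bounded uniformly in $N$.
\end{lem}

\begin{proof}
Let $a_n=\Delta_1+\dots+\Delta_n$, so that $\|U^N\|^2=N^{-1}\sum_{n=1}^Na_n^2$. Put $\gamma=\frac{3+\alpha}2-\beta>\frac12$, choose $\lambda\in(0,1]$ with $(\kappa+\gamma)\lambda\le\varepsilon/2$, and define
\[
V(a,\ell,b)=\frac{(1+\lambda a^2\ell)^\kappa}{(1+\lambda a^2b)^\gamma},\qquad a\in\R,\quad \ell,b\in[0,1].
\]
Write $V_n=V(a_n,\ell_n,b_n)$ and $V_n'=V(a_n,\ell_n',b_{n-1})$. Then
\begin{equation}\label{eq:time}
V_n\le V_n'\,(1+\lambda a_n^2/N)^{\kappa+\gamma}\le V_n'\,e^{\varepsilon a_n^2/(2N)} .
\end{equation}
We claim that
\begin{equation}\label{eq:jump}
\E[w_nV_n'\mid\Delta_1,\dots,\Delta_{n-1}]\le V_{n-1}\Big(1+\frac CN(1+|a_{n-1}|)^{2-\beta}\Big).
\end{equation}
Abbreviate $(a,\ell,b)=(a_{n-1},\ell_{n-1},b_{n-1})$, $r=\Delta_n$ and $\ell'=\ell_n'$.

The first two derivatives of $\log V$ in $a$ are bounded, uniformly in $\ell$ and $b$. Hence
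\[
V(a+r,\ell,b)+V(a-r,\ell,b)\le2V_{n-1}(1+Cr^2),\qquad |r|\le1 .
\]
By symmetry and \eqref{eq:density}, small increments contribute at most $V_{n-1}(1+C/N)$ to the left side of \eqref{eq:jump}.

Put $\varphi(z)=1+\lambda bz^2$. By \eqref{eq:density}, large increments contribute at most $CV_{n-1}/N$ times
\begin{equation}\label{eq:int}
\int_{|r|>1}|r|^{\beta-1-\alpha}\,\mathcal R^\kappa\Big(\frac{\varphi(a)}{\varphi(a+r)}\Big)^\gamma dr,
\end{equation}
where
\[
\mathcal R=\frac{\big(1+r^2(\ell\wedge b)\big)\big(1+\lambda(a+r)^2\ell'\big)}{1+\lambda a^2\ell}.
\]
If $|r|\le2|a|$, then $\ell'\le\ell\wedge r^{-2}$ bounds the numerator of $\mathcal R$ by
\[
(1+r^2\ell)(1+9a^2\ell')\le1+22a^2\ell,
\]
so $\mathcal R\le22/\lambda$. We split \eqref{eq:int} into three ranges.

\emph{Range $|r|\le|a|/2$.} Here $\varphi(a)\le4\varphi(a+r)$. The contribution is bounded because $\beta<\alpha$.

\emph{Range $|a|/2<|r|\le2|a|$.} This is empty unless $|a|>\frac12$. The ratio $(1+sa^2)/(1+s(a+r)^2)$ is monotone in $s\in[0,1]$, and $|a+r|\le3|a|$. Therefore
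\[
\frac{\varphi(a)}{\varphi(a+r)}\le\max\Big(1,\frac{1+a^2}{1+(a+r)^2}\Big)\le\frac{9(1+a^2)}{1+(a+r)^2}.
\]
As $\gamma>\frac12$, the contribution is at most $C|a|^{\beta-1-\alpha+2\gamma}=C|a|^{2-\beta}$.

\emph{Range $|r|>2|a|$.} Now $(a+r)^2\ell'\le\frac94$ and $\varphi(a+r)\ge\varphi(r)/4$. The ratio $(1+\lambda r^2s)/(1+\lambda a^2s)$ increases in $s$. Comparing $s=\ell\wedge b$ with $s=b$ gives $\mathcal R\le C\varphi(r)/\varphi(a)$. Since $1\le\varphi(r)/\varphi(a)\le2r^2$, the integrand is at most
\[
C|r|^{\beta-1-\alpha+2(\kappa-\gamma)_+}.
\]
This is integrable over $|r|>1$, by \eqref{eq:kappa} and $\beta<\alpha$.

This proves \eqref{eq:jump}. Because $2-\beta<2$, its last factor is at most $\exp\big(C'/N+\varepsilon a_{n-1}^2/(2N)\big)$. Together with \eqref{eq:time}, this shows that
\[
V_n\prod_{i=1}^nw_i\exp\Big(-\frac{C'}N-\frac{\varepsilon(a_{i-1}^2+a_i^2)}{2N}\Big)
\]
is a supermartingale starting from $1$. Since $b_N=0$, we have $V_N\ge1$. The expectation in the lemma is thus at most $e^{C'}$.
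\end{proof}

\begin{thm}\label{thm:sharp}
For denoising with $d=1$,
\[
t_c^2=\alpha+\tfrac52 .
\]
The posteriors converge at every level $0<t<t_c$ and escape at every level $t>t_c$.
\end{thm}

\begin{proof}
By Theorem \ref{thm:dipole} and Lemma \ref{lem:transfer}, it suffices to show that $Z_N(t\eta)$ is bounded in probability whenever $t>1$ and $t^2<\alpha+\frac52$. Choose $q>1$ and $\theta\in(0,1)$ so close to one that
\[
\tau=qt,\qquad \kappa=(\tau^2-1)/\theta<\alpha+\tfrac32 .
\]
Put $\varepsilon=(q-1)/2$. Choose $\delta\in(0,1)$ so small that $\beta=4\delta\kappa$ satisfies the assumptions of Lemma \ref{lem:lyap}.

\emph{Step 1: weights on partitions.} Let $\mathbf I=(I_1,\dots,I_m)$, $m\ge0$, be a sequence of half-open dyadic subintervals of $[0,1)$, with $|I_k|=2^{-j_k}$ and $j_k\ge1$. Let $z_0=0$, and let $z_k$ be the largest left endpoint of $I_1,\dots,I_k$. Define
\[
\omega(\mathbf I)=\prod_{k=1}^m\frac{c_0\,2^{-\delta j_k}}{1+2^{j_k}\operatorname{dist}(I_k,\{z_{k-1},1\})}.
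\]
For any $z_{k-1}$, the sum of the $k$th factor over all dyadic intervals is at most $c_0\sum_jCj2^{-\delta j}=c_0C_\delta$. So the sequences of length $m$ have total weight at most $(c_0C_\delta)^m$. Take $c_0=(1-\theta)/(2C_\delta)$.

The endpoints of the $I_k$ cut $[0,1)$ into at most $2m+1$ cells. Let $P_{\mathbf I}$ be the orthogonal projection onto the functions that are constant on each cell. By \eqref{eq:chi},
\[
\Xi=\sum_{\mathbf I}\omega(\mathbf I)\exp\big(\tfrac\theta2\|P_{\mathbf I}\eta\|^2\big)
\]
has finite mean. It does not depend on $N$.

\emph{Step 2: the partition of a path.} Let $n_1<\dots<n_m$ be the indices of the large increments of $U^N$. Let $I_k$ be the dyadic interval that contains $v_{n_k}$ and has level
\[
j_k=\lceil(2+\delta)\log_2|\Delta_{n_k}|\rceil .
\]
Write $P=P_{\mathbf I}$ for this $\mathcal B$-measurable choice. Put $\ell_n'=v_n-z_k$, where $k$ is the number of large increments among the first $n$. These variables are as in Lemma \ref{lem:lyap}, because $z_k$ is nondecreasing and $|I_k|\le\Delta_{n_k}^{-2}$.

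For $n=n_k$ we have $\operatorname{dist}(I_k,\{z_{k-1},1\})\le\ell_{n-1}\wedge b_{n-1}$ and $2^{j_k}\le2|\Delta_n|^{2+\delta}$. The reciprocal of the $k$th factor of $\omega(\mathbf I)$ is therefore at most
\[
4c_0^{-1}|\Delta_n|^{4\delta}\big(1+\Delta_n^2(\ell_{n-1}\wedge b_{n-1})\big).
\]
Lemma \ref{lem:lyap} gives
\begin{equation}\label{eq:cost}
\sup_N\E_U\big[\omega(\mathbf I)^{-\kappa}e^{-\varepsilon\|U^N\|^2}\big]<\infty .
\end{equation}

\emph{Step 3: the remainder.} The process $v\mapsto\ip{f_v}\eta$ is a time-reversed Brownian motion. On the rationals it is almost surely H\"older continuous of order $1/(2+\delta)$, with a constant $K=K(\eta)$. If $v_n$ lies in the cell $[p,p')$, then $Pf_{v_n}$ is a convex combination of $f_p$ and $f_{p'}$. Hence $c_n=\ip{f_{v_n}-Pf_{v_n}}\eta$ satisfies
\[
|c_n|\le K(p'-p)^{1/(2+\delta)}\le K .
\]
For $n=n_k$ the cell lies in $I_k$, and so $|c_n\Delta_n|\le K$. Thus
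\[
\ip{U^N-PU^N}\eta\le Km+\sum_{\rm small}c_n\Delta_n .
\]
For fixed $\eta$, Lemma \ref{lem:incr} bounds each exponential moment of the right side, uniformly in $N$. H\"older's inequality and $\|PU^N\|\le\|U^N\|$ now give
\begin{equation}\label{eq:reduce}
Z_N(t\eta)^q\le C(K)\,\E_U\,e^{A-\varepsilon\|U^N\|^2},\qquad A=\tau\ip{PU^N}\eta-\tfrac12\|PU^N\|^2 .
\end{equation}

\emph{Step 4: a truncated first moment.} We have $A\le\frac{\tau^2}2\|P\eta\|^2$. Use this on the fraction $1-\tau^{-2}$ of $A$ only. By the definitions of $\kappa$ and $\Xi$,
\[
e^A\le e^{A/\tau^2}\exp\big(\kappa\tfrac\theta2\|P\eta\|^2\big)\le e^{A/\tau^2}\,\Xi^\kappa\,\omega(\mathbf I)^{-\kappa}.
\]
Inserting this in \eqref{eq:reduce}, we get
\[
Z_N(t\eta)^q\le C(K)\,\Xi^\kappa\,\Theta_N,\qquad \Theta_N=\E_U\big[e^{A/\tau^2}\omega(\mathbf I)^{-\kappa}e^{-\varepsilon\|U^N\|^2}\big].
\]
Now $A/\tau^2=\ip h\eta-\frac12\|h\|^2$ with $h=PU^N/\tau$, so $\E_\eta e^{A/\tau^2}=1$. By \eqref{eq:cost}, $\sup_N\E_\eta\Theta_N<\infty$. Since $K$ and $\Xi$ are almost surely finite, $Z_N(t\eta)$ is bounded in probability.
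\end{proof}

\begin{remark}
The threshold does not depend on the true signal or on the scale of the prior, so stronger regularization through the scale does not raise it. It is also discontinuous at the Gaussian endpoint. We have $t_c^2\to9/2$ as $\alpha\uparrow2$, whereas $t_c=\infty$ for Brownian motion by Remark \ref{rem:gauss}.
\end{remark}

\subsection{Finitely smoothing operators}

We return to general $d$ and $L$. Write $\hat u$ for the Fourier transform of the zero extension of $u$. A function $w$ is \emph{rapidly decreasing} if $s^bw(s)$ is bounded for every integer $b\ge1$.

\begin{defn}\label{def:smoothing}
The operator $L$ is \emph{finitely smoothing} if there are a nonempty open cube $Q\subset T$, a nonempty open cone $\Gamma\subset\R^d$, and a bounded nonincreasing $w:[0,\infty)\to[0,\infty)$ that is not rapidly decreasing, such that
\begin{equation}\label{eq:fs}
c\int_\Gamma w(|\xi|)^2|\hat u(\xi)|^2d\xi\le\|Lu\|^2\le C\int_{\R^d}w(|\xi|)^2|\hat u(\xi)|^2d\xi
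\end{equation}
for all $u\in F$ supported in $Q$.
\end{defn}

This holds whenever $\|Lu\|$ is equivalent to a Sobolev norm $\|u\|_{H^{-s}}$, $s\ge0$, for such $u$. It also holds for the Radon transform over any nonempty open set of directions, with $w(s)=(1+s)^{-(d-1)/2}$. There the lower bound follows from the Fourier slice theorem, and the upper bound is the Sobolev estimate in \cite[Section II.5]{Natterer}.

\begin{thm}\label{thm:finite}
If $L$ is finitely smoothing, then $t_c<\infty$. Hence the posteriors escape at all sufficiently large levels, \eqref{eq:bad} holds, and on every data space every version of the posterior is nowhere weakly continuous.
\end{thm}

\begin{proof}
Choose an integer $b\ge1$ for which $s^bw(s)$ is unbounded. By taking near-maximizers of this function on growing intervals, we find arbitrarily large $K$ with $K^bw(K)\ge1$ and $s^bw(s)\le2K^bw(K)$ for $s\le K$. Then
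\begin{equation}\label{eq:record}
w(s)\le2w(K)\max(1,K/s)^b,\qquad s>0 .
\end{equation}
Define the compactly supported step function
\[
\psi(x)=\prod_{j=1}^d\sum_{i=0}^{b+1}(-1)^i\binom{b+1}i1_{[i,\infty)}(x_j).
\]
Then $|\hat\psi(\xi)|=\prod_j|2\sin(\xi_j/2)|^{b+1}/|\xi_j|$. This is at most $C|\xi|^b$ and is nonzero almost everywhere. Fix $x_0\in Q$, let $n=\lfloor\sqrt K\rfloor$, and put
\[
\psi_i(x)=\frac{K^{d/2}}{w(K)}\,\psi\big(K(x-x_0)-(i,0,\dots,0)\big),\qquad 1\le i\le n .
\]
For large $K$ these functions are supported in $Q$. By \eqref{eq:fs}, \eqref{eq:record} and a change of variables,
\begin{gather*}
\|L\psi_i\|^2\le C\int\max(1,|\xi|^{-2b})|\hat\psi|^2d\xi\le C,\\
\|L\psi_i-L\psi_{i'}\|^2\ge c\int_{\Gamma\cap\{|\xi|\le1\}}|\hat\psi(\xi)|^2\big(1-\cos((i-i')\xi_1)\big)\,d\xi .
\end{gather*}
The last integral is positive for $i\ne i'$. By the Riemann--Lebesgue lemma it has a positive limit as $|i-i'|\to\infty$. So the vectors $L\psi_i$ are bounded and separated, uniformly in $K$.

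We apply Lemma \ref{lem:blow} to $\mathcal X_n=\{\sqrt{\log n}\,L\psi_i\}$. Condition (a) is clear. By Sudakov's minoration, $\max_i\ip{L\psi_i}\eta$ has mean at least $c\sqrt{\log n}$, and by Gaussian concentration it has bounded variance \cite[Chapter 3]{LT}. This gives (c) with some $E>0$.

The function $\sqrt{\log n}\,\psi_i$ is a combination of $m=(b+2)^d$ functions $f_v$. For large $K$ its coefficients have moduli between $2$ and $S=K^{b+d}$. Change each coefficient by at most $\frac12$, and move each $v$ within a cube of side $S^{-2}$. By \eqref{eq:corner}, the function changes by a bounded amount in $F$. The probability that $U''$ is such a perturbation is at least $cS^{-m(1+\alpha+2d)}$. This gives (b) with some finite $B$.

None of $A,B,E$ depends on $t$, so $t_c<\infty$. Lemmas \ref{lem:transfer}(ii) and \ref{lem:wp}(i) give the rest.
\end{proof}

\subsection{Operators with smooth kernels}

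The proof above hides many separated signals behind a bounded number of jumps. A smooth kernel prevents this, because all jumps in a small cube have images close to one subspace of fixed dimension.

\begin{thm}\label{thm:smooth}
Let $Lu=\int_Tu(x)\chi(x)\,dx$, where $\chi:T\to H$ is $C^\infty$ up to the boundary. Then $t_c=\infty$ and the posteriors converge at every level $t>0$. On some data space the posterior has a version that is locally Lipschitz in Hellinger distance, and hence in total variation.
\end{thm}

\begin{proof}
By Lemmas \ref{lem:transfer}(i) and \ref{lem:wp}(ii), it suffices to show that $Z_N(t\eta)$ is bounded in probability for every $t>0$. Fix $t$ and an integer $p>\max(4d,32dt^2/\alpha)$.

The map $g(v)=Lf_v$ is also smooth. For a dyadic cube $Q\subset T$ of side $2^{-j(Q)}$, let $g_Q$ and $\chi_Q$ be the Taylor polynomials of degree $p-1$ at its centre. Their coefficients span a subspace $E_Q\subset H$ of dimension at most $D=D(p,d)$. For a finite set $\mathcal S$ of dyadic cubes, let $P_{\mathcal S}$ be the orthogonal projection onto $\sum_{Q\in\mathcal S}E_Q$. For $h\in H$ put
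\begin{gather*}
\Xi(h)=\sum_{\mathcal S}e^{\|P_{\mathcal S}h\|^2/4}\prod_{Q\in\mathcal S}2^{-D/2}4^{-dj(Q)}\ge1,\\
K(h)=\|\ip{g(\cdot)}h\|_{C^p(T)}+\|\ip{\chi(\cdot)}h\|_{C^p(T)}.
\end{gather*}
By \eqref{eq:chi}, $\E\,\Xi(\eta_k)\le\prod_Q(1+4^{-dj(Q)})<\infty$. The Sobolev embedding $H^{p+d}(T)\subset C^p(T)$ and the bound $\E\ip h{\eta_k}^2\le\|h\|^2$ give $\sup_k\E K(\eta_k)<\infty$.

Let $m$ be the number of large increments, and put
\[
S^N=\sum_{\rm small}\Delta_nf_{v_n},\qquad \Lambda=1+m+\|S^N\|_{L^1},\qquad J=\lceil\tfrac2p\log_2\Lambda\rceil .
\]
Let $\mathcal S$ consist of all cubes of level $J$ and, for each large increment, one cube of level $\lceil\frac2p\log_2|\Delta_n|\rceil$ containing $v_n$. There are at most $2^d\Lambda^{1/2}$ cubes of level $J$. The definition of $\Xi$ therefore gives
\begin{equation}\label{eq:pen}
\tfrac14\|P_{\mathcal S}h\|^2\le\log\Xi(h)+C\Lambda+\frac{4d}p\sum_{\rm large}\log|\Delta_n| .
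\end{equation}

Consider
\[
X=LU^N=\int_TS^N(x)\chi(x)\,dx+\sum_{\rm large}\Delta_n\,g(v_n).
\]
Replace $\chi$ by $\chi_Q$ on each cube of level $J$. Replace $g(v_n)$ by $g_Q(v_n)$, where $Q$ is a smallest cube of $\mathcal S$ containing $v_n$. This produces $\tilde X$ in the range of $P_{\mathcal S}$. Since
\[
\|S^N\|_{L^1}\Lambda^{-2}+\sum_{\rm large}|\Delta_n|\min(\Lambda^{-2},\Delta_n^{-2})\le\frac{1+m}\Lambda\le1,
\]
Taylor's theorem gives $\|X-\tilde X\|\le C$ and $|\ip{X-\tilde X}h|\le CK(h)$. Hence
\begin{align*}
t\ip Xh-\tfrac12\|X\|^2&\le t\|\tilde X\|\,\|P_{\mathcal S}h\|-\tfrac14\|\tilde X\|^2+CK(h)+C\\
&\le t^2\|P_{\mathcal S}h\|^2+CK(h)+C .
\end{align*}
With \eqref{eq:pen}, this yields
\[
Z_N(th)\le C\,\Xi(h)^{4t^2}e^{CK(h)}\,\E_U\Big[e^{C\Lambda}\prod_{\rm large}|\Delta_n|^{16dt^2/p}\Big].
\]

The last expectation is bounded uniformly in $N$. To see this, separate $e^{C\|S^N\|_{L^1}}$ from the large increments by Cauchy--Schwarz. The large increments are controlled by Lemma \ref{lem:incr}, since $32dt^2/p<\alpha$. By Jensen's inequality, $\E e^{2C\|S^N\|_{L^1}}\le\sup_x\E e^{2C|S^N(x)|}$, which the same lemma bounds.

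Take $h=\eta_k$ and let $k\to\infty$. Fatou's lemma gives $\sup_N\E_\eta\log^+Z_N(t\eta)<\infty$, which completes the proof.
\end{proof}

\begin{cor}\label{cor:conv}
Let $H=L^2(\R^d)$ and $Lu=k*u$, where $cw(|\xi|)\le|\hat k(\xi)|\le Cw(|\xi|)$ for a bounded nonincreasing $w$. For the $\alpha$-stable sheet prior the following are equivalent:
\begin{itemize}
\item[(i)] $w$ is rapidly decreasing;
\item[(ii)] the posteriors converge at every level $t>0$;
\item[(iii)] on some data space, some version is locally Lipschitz in Hellinger distance;
\item[(iv)] on some data space, some version is weakly continuous at some point.
\end{itemize}
\end{cor}

\begin{proof}
Under (i), the map $x\mapsto k(\cdot-x)$ is smooth into $L^2(\R^d)$, by Plancherel's theorem. Theorem \ref{thm:smooth} gives (ii)--(iv). If (i) fails, $L$ is finitely smoothing, and Theorem \ref{thm:finite} rules out (ii)--(iv).
\end{proof}

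Thus Gaussian blur gives a well-posed Bayesian problem, whereas blur by a Mat\'ern kernel of any finite order does not. Within this class, the Bayesian problem is ill-posed precisely when the classical problem is the milder one.

\section{Conclusions}

For stable sheet priors, the step from finitely many measurements to white noise has a definite limit. Smooth kernels retain both well-posedness and grid convergence. Finitely smoothing operators lose well-posedness on every data space, and lose grid convergence when the noise is sufficiently underestimated. For one-dimensional denoising the critical variance ratio is exactly $\alpha+\frac52$. Three questions remain open.

\begin{itemize}
\item Is $t_c^2=2+\frac{2\alpha+1}{2d}$ for denoising when $d\ge2$? We have proved only the upper bound. The proof of Theorem \ref{thm:sharp} uses the ordering of the jumps on a line.
\item What happens at $t=t_c$, and what is the value of $t_c$ for the Radon transform?
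\item For which smooth kernels can the data space in Theorem \ref{thm:smooth} be chosen to be a Hilbert space?
\end{itemize}

\end{document}
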